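# A Noise Threshold for Reinforcement Learning in Factored MDPs with Unknown Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A factored Markov decision process with $n$ state variables can be learned from polynomially many episodes if every variable is read exactly. When each reading is wrong with constant probability, the process is partially observable and the available guarantees become exponential. We prove that polynomial learnability survives a constant rate of noise. Suppose that each variable has at most $d$ parents and $d$ children, and that each sensor errs with probability at most $(4d)^{-8}$. Then the outcome of every policy can be predicted to total variation distance $\varepsilon$ after a number of episodes polynomial in $n$, the horizon, the alphabet size, the number of actions and $1/\varepsilon$. The graph, the transitions and the sensors are all unknown and need not be identifiable. No reachability, mixing or positivity condition is imposed. The proof rests on a simulation inequality that inverts the sensors only around small clusters of disagreement.

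## 1 Introduction

A factored Markov decision process (MDP) describes a large controlled system by a dynamic Bayesian network, in which each state variable is updated from a few others [1]. The number of states is exponential in the number $n$ of variables. Nevertheless, polynomially many episodes suffice to learn a near-optimal policy [9, 16], even when the network is unknown [18, 19].

These guarantees require exact readings of the state. Suppose instead that each variable is read by a sensor that errs with probability up to $\eta$. Over a horizon $H$, a union bound lets us ignore the errors only if $\eta$ is well below $1/(nH)$. For constant $\eta$, an episode may contain about $\eta nH$ wrong readings. The readings are then not Markov, and good policies may need long memory. If the error rates are unknown, the learner may also be unable to tell randomness in a sensor from randomness in the dynamics.

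General partially observable MDPs (POMDPs) require exponentially many episodes [10]. Revealing POMDPs, whose emission matrices have bounded left inverses, are learnable [7, 12, 13, 3]. However, those bounds are polynomial in the number of states and in the norm of the inverse, and such dependence is necessary for unstructured models [4]. Both quantities are exponential here: for bits flipped at rate $\eta$, they equal $2^n$ and $(1-2\eta)^{-n}$.

**Contribution.** We ask whether factored MDPs remain polynomially learnable under a constant rate of unknown sensor noise. We prove that they do, on every network of bounded degree. For fixed degree, alphabet and action set, and a known graph, our algorithm uses

$$\tilde O\big((nH)^{4+\chi}\,\varepsilon^{-2-\chi}\big)$$

episodes, where $\chi$ is a constant that tends to zero with $\eta$ (Theorem 5). An unknown graph costs a further factor $O(n^d)$. The transitions are arbitrary, so they may be deterministic or make some local configurations exponentially rare. To our knowledge, no polynomial bound was previously known for any fixed $\eta>0$.

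The main step shows that two models which agree on small windows of readings also agree on whole trajectories (Theorem 4). It uses two operations. *Replacing* exchanges a transition kernel of the true model for that of a candidate, at a cost that local experiments control. *Swapping* shows that a typical prediction is unbiased after logarithmically many replacements. Neither operation recovers the hidden parameters. The learning guarantee is statistical, and we do not bound the cost of fitting models or planning.

**Related works.** The closest positive result concerns factored block MDPs [15], where the hidden variables can be decoded from the observations without error. Optimistic maximum likelihood [13] covers factored MDPs and revealing POMDPs as two separate classes. Other work discloses the hidden states after each episode [11], or plans in a factored POMDP that is already known [14]. Without actions, Ising models can be learned under known flip rates [5], whereas unknown rates make even trees unidentifiable [8].

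Several of our ingredients have precedents. Inverting emission matrices is standard in spectral learning [6, 7], and local inversions are used to reach hidden nodes of loopy models in [2, 17]. Exchanging two configurations on a disagreement cluster is due to van den Berg [20]. We apply this exchange when one configuration has a signed law coming from a different model. A related locality phenomenon for a single Gibbs state under weak noise is studied in [21]. Our algorithm explores where two plausible models disagree, as in the reward-free method of [13], and counts progress on local configurations, as in [9].

## 2 Preliminaries

### 2.1 Factored Process and Model Learning

The nodes are the pairs in $[H]\times[n]$, and $N=nH$. Layer $h$ is $\{h\}\times[n]$. We order the nodes layer by layer. Each node $v$ has a hidden state $x_v\in[q]$ and a reading $y_v\in[q]$. Actions lie in $[A]$.

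A *model* $\theta$ assigns to each node $v$ of layer $h$:

- a set $\mathrm{pa}(v)$ of parents in layer $h-1$, empty if $h=1$;
- a transition kernel $T_v(x_v\mid x_{\mathrm{pa}(v)},a_{h-1})$;
- a sensor $O_v(y_v\mid x_v)$.

At step $h$ of an episode, the states of layer $h$ are drawn independently from their kernels. The readings are then drawn independently from their sensors. A policy $\pi$ chooses $a_h$ from all readings so far and its earlier actions. Layers and actions with index below $1$ are dummies and have no effect.

**Assumption 1 (Bounded degree).** Every node has at most $d$ parents and at most $d$ children, where $d\ge1$ is known.

**Assumption 2 (Accuracy).** $O_v(x\mid x)\ge1-\eta$ for all $v$ and $x$, where $0<\eta\le(4d)^{-8}$ is a known bound.

All models below satisfy both assumptions. Sensors may be asymmetric and may differ between nodes.

Let $p^a$ be the law of the readings under a fixed action sequence $a$. Under a policy, the trajectory has law

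$$P^\pi_\theta(y,a)=\pi(a\mid y)\,p^a(y),$$

where $\pi(a\mid y)$ is the product of the action probabilities. We usually omit $a$ from kernels and from $p^a$.

The learner interacts with an unknown $\theta$ and must return a model $\hat\theta$ such that

$$\mathrm{TV}\big(P^\pi_\theta,P^\pi_{\hat\theta}\big)\le\varepsilon\qquad\text{for every policy }\pi. \tag{1}$$

For any reward in $[0,1]$ that is a function of the trajectory, an optimal policy of $\hat\theta$ is then $2\varepsilon$-optimal in $\theta$ among all history-dependent policies.

Our learner collects data as follows. For $\alpha\in[A]^2$, the *experiment* $(\pi,h,\alpha)$ chooses $a_1,\dots,a_{h-3}$ by $\pi$, plays $(a_{h-2},a_{h-1})=\alpha$, and records the readings in layers $h-2,h-1,h$. A *window* is a set of at most $7d^4$ nodes in these layers. Two models are *$\delta$-close* on the experiment if their marginals on every window differ by at most $\delta$ in $\ell_1$.

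### 2.2 Sensor Inversion

We view kernels as matrices whose columns sum to one. We write $\|\cdot\|$ for the $\ell_1$ norm and its induced operator norm, and $|\cdot|$ for entrywise absolute value. Since $\|O_v-\mathrm{Id}\|\le2\eta$, every sensor is invertible, with

$$\|O_v^{-1}\|\le\gamma:=\frac1{1-2\eta}.$$

Bernoulli's inequality and Assumption 2 give

$$\gamma^k\le1.01\qquad\text{for }k\le100d^4. \tag{2}$$

Fix the true model $\theta$ and a candidate $\hat\theta$, whose components carry hats. The two graphs may differ. Put

$$M_v=\hat O_v^{-1}O_v,\qquad U_v=M_v^{-1}\hat T_v .$$

These are signed kernels. Their columns sum to one and have $\ell_1$ norm at most $\gamma$. They satisfy

$$\hat O_vM_v=O_v,\qquad M_vU_v=\hat T_v. \tag{3}$$

Thus $M_v$ translates a true state $x_v$ into a candidate state $z_v$ without changing the law of the reading. Translating all nodes at once can increase norms by $\gamma^N$, which is the loss we must avoid.

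## 3 Replacing and Swapping

Fix a node $v$ in layer $\ell$. A *history before $v$* is a pair $(y,a)$ with $y=(y_u)_{u<v}$ and $a=(a_1,\dots,a_{\ell-1})$. We compare the two models' predictions of $y_v$ from such a history.

### 3.1 Key Ideas

We first interpolate between the models, using three symbols $x_u\to z_u\to y_u$ at every node.

**Definition 1 (Replacement).** For a set $F$ of nodes before $v$, let

$$J^F(x,z,y)=\prod_{u\notin F}T_u(x_u\mid x_{\mathrm{pa}(u)})\prod_{u\in F}U_u(x_u\mid z_{\widehat{\mathrm{pa}}(u)})\prod_uM_u(z_u\mid x_u)\,\hat O_u(y_u\mid z_u),$$

where the products range over $u<v$. Variables omitted from the argument are summed out. We use the same notation for the network on the nodes $u\le v$.

By (3), $J^\emptyset(y)=p(y)$. The effect of replacing one more kernel is measured by a local quantity.

**Definition 2 (Defect).** Let $w$ be a node of layer $h$, and let $\mathrm{ch}$ denote children in the true graph. Put

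$$R=\mathrm{pa}(w)\cup\widehat{\mathrm{pa}}(w),\quad S=\{w\}\cup\mathrm{ch}(R),\quad W=R\cup\mathrm{pa}(S),\quad B=\mathrm{pa}(W).$$

Given $x_B=b$ and $(a_{h-2},a_{h-1})=\alpha$, define a function of $(z_R,x_{W\setminus R},x_S)$ by

$$D_{b,\alpha}=\sum_{x_R}\Big[T_w(x_w\mid x_{\mathrm{pa}(w)})-U_w(x_w\mid z_{\widehat{\mathrm{pa}}(w)})\Big]\prod_{u\in(W\cup S)\setminus\{w\}}T_u(x_u\mid x_{\mathrm{pa}(u)})\prod_{u\in R}M_u(z_u\mid x_u).$$

The *defect* is $e_w(b)=\sum_\alpha\|D_{b,\alpha}\|$. We write $\mathbb E^\pi e_w$ for the mean of $e_w(x_B)$ when $\pi$ is run in the true model.

We have $|R|\le2d$, $|S|\le2d^2+1$, $|W|\le2d^3$ and $|B|\le2d^4$. Hence $B\cup W\cup S$ is a window. Also,

$$e_w(b)\le A^2\gamma^{2d}(1+\gamma)\le3A^2. \tag{4}$$

Although the defect involves hidden states, observable statistics control it.

**Proposition 1.** *If $\theta$ and $\hat\theta$ are $\delta$-close on $(\pi,h,\alpha)$ for every $\alpha$, then $\mathbb E^\pi e_w\le3A^2\delta$ for every node $w$ of layer $h$.*

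Appendix A contains the proof.

Next we decide which kernels to replace. Call two nodes before $v$ *adjacent* if both belong to $\{u\}\cup\widehat{\mathrm{pa}}(u)$ for some $u<v$. Each node has at most $d^2+d\le2d^2$ neighbours.

**Definition 3 (Search).** Fix an integer $L\ge1$ and two configurations $z,z'$ of the nodes before $v$. Start with $C=\emptyset$. Repeatedly inspect the least uninspected node that lies in $\widehat{\mathrm{pa}}(v)$ or is adjacent to $C$, and add it to $C$ if $z$ and $z'$ differ there. Stop when $|C|=L$ or no such node remains. The outcome $C$ is *truncated* if $|C|=L$ and *closed* otherwise.

The outcome determines the whole run of the search. Let $I=I(C)$ consist of $\widehat{\mathrm{pa}}(v)$ and the inspected nodes, and let $\mathcal E_C$ be the set of pairs $(z,z')$ with outcome $C$. The sets $\mathcal E_C$ partition all pairs, and membership in $\mathcal E_C$ depends only on $(z_I,z'_I)$. Moreover,

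$$|I|\le d+2d^2(L-1)\le2d^2L.$$

A run is described by at most $2d^2L$ binary answers, of which at most $L$ are disagreements. The number of outcomes is therefore at most

$$K:=(2ed^2)^L .$$

Let $\rho(z'\mid y)$ be the candidate's posterior on the hidden states given the history. It does not depend on the policy. We set $\rho=0$ when $\hat p(y)=0$. Let $k(y_v\mid z)=(\hat O_v\hat T_v)(y_v\mid z_{\widehat{\mathrm{pa}}(v)})$. For a signed function $J(z,y)$, define

$$\Gamma_C[J](y,y_v)=\sum_{(z,z')\in\mathcal E_C}J(z,y)\,\rho(z'\mid y)\,\big[k(y_v\mid z)-k(y_v\mid z')\big].$$

This is the part of the prediction error that we assign to the outcome $C$. For a closed outcome, a few replacements make it vanish.

**Proposition 2.** *If $C$ is closed and $F=\{u<v:u\in I\cup\mathrm{ch}(I)\}$, then $\Gamma_C[J^F]=0$.*

The proof, in Appendix B, swaps $z$ and $z'$ on $C$.

### 3.2 Adaptivity Issues

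Taking absolute values of the signed kernels on $I$ changes the law of the readings there. An adaptive policy may react to this change by visiting different states. The learner can reproduce this effect.

Let $Q_u$ be the product of $\hat O_u$ and the matrix obtained by normalizing the columns of $|\hat O_u^{-1}|$. Then $Q_u$ is a stochastic matrix determined by the candidate, and entrywise

$$\hat O_u|M_u|\le\hat O_u|\hat O_u^{-1}|O_u\le\gamma\,Q_uO_u. \tag{5}$$

Let $\pi^I$ be the policy that passes each reading at $u\in I$ through the channel $Q_u$ before giving it to $\pi$.

**Proposition 3.** *Consider the network on the nodes $u<v$ or on the nodes $u\le v$. Let $I$ be any set of its nodes, $w$ one of its nodes, and $F$ a set of its nodes after $w$. Then*

$$\sum_{a,y,z_I}\pi(a\mid y)\,\big|J^F(z_I,y)-J^{F\cup\{w\}}(z_I,y)\big|\le\gamma^{|I|+(d+1)|F|}\;\mathbb E^{\pi^I}e_w .$$

The proof is in Appendix C.

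The *probes* of $(\pi,\hat\theta)$ are the following pairs of a policy and a layer:

- $(\pi,h)$, for every $h$;
- $(\pi^I,h)$, where $I=I(C)$ for a closed outcome $C$ at some node $v$, and $I$ meets layer $h$ or $h-1$.

They can be computed without knowing the true graph. Put

$$\beta=8d^2\eta^{1/4}\le\tfrac12,\qquad\Lambda=5d^3L(6d^2)^L .$$

There are at most $H+4d^2LNK\le N\Lambda$ probes.

**Theorem 4.** *For every policy $\pi$ and every $L\ge1$,*

$$\mathrm{TV}\big(P^\pi_\theta,P^\pi_{\hat\theta}\big)\le3N\beta^L+N\Lambda\max\mathbb E^{\pi'}e_w,$$

*where the maximum is over the probes $(\pi',h)$ of $(\pi,\hat\theta)$ and the nodes $w$ of layer $h$.*

We prove this in Appendix D. A logarithmic $L$ makes the first term small while keeping $\Lambda$ polynomial.

## 4 Sequential Exploration

### 4.1 Example

Take binary nodes $u$ and $g$ in one layer, with a child $w$ that computes $x_w=x_ux_g$. The node $u$ has no parents, and the gate $g$ copies a parent whose value is $b$. All sensors other than that of $u$ are perfect. Consider two models:

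- In $\theta$, the state $x_u$ is always $0$, and its sensor flips it with probability $\eta$.
- In $\hat\theta$, the state $x_u$ is $1$ with probability $\eta$, and its sensor is perfect.

The readings have the same law until some policy opens the gate. Finding such a policy may require long exploration, so the learner cannot calibrate the sensors first.

The defects reflect this. The defect at $u$ is zero, although the two sensors differ. At the child, $e_w(0)=0$ and $e_w(1)=2\eta A^2$. The difference between the models is charged only to policies that reach $b=1$. In general, Theorem 4 turns any large prediction error into a probe that reaches a poorly explored local configuration.

### 4.2 Algorithm Design

Let $\kappa=1$ if the graph is known, in which case all candidates use that graph. Otherwise let $\kappa=(n+1)^d$. For $\varepsilon,\zeta\in(0,1)$, set

$$L=\Big\lceil\frac{\log(12N/\varepsilon)}{\log(1/\beta)}\Big\rceil,\qquad\delta=\frac{\varepsilon}{24A^2q^{2d^4}N\Lambda},\qquad t_*=\big\lceil N\kappa q^{2d^4}\log_2(1/\delta)\big\rceil,$$

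$$n_*=2N\Lambda A^2t_*,\qquad m=\Big\lceil\frac8{\delta^2}\Big(q^{7d^4}+\ln\frac{n_*(3n+1)^{7d^4}}{\zeta}\Big)\Big\rceil .$$

Call a model *consistent* if, in every experiment run so far, each of its window marginals is within $\delta/2$ of the empirical one in $\ell_1$.

> **Algorithm 1: Exploration by probes**
>
> 1. Repeat at most $t_*$ times:
>    - Find consistent models $\theta_1,\theta_2$ and a policy $\pi$ with $\mathrm{TV}(P^\pi_{\theta_1},P^\pi_{\theta_2})>\varepsilon$. If there are none, leave the loop.
>    - For every probe $(\pi',h)$ of $(\pi,\theta_1)$ or $(\pi,\theta_2)$, and every $\alpha\in[A]^2$, run the experiment $(\pi',h,\alpha)$ for $m$ fresh episodes.
> 2. Return any consistent model, or report failure if there is none.

**Theorem 5.** *Under Assumptions 1 and 2, Algorithm 1 returns a model satisfying (1) with probability at least $1-\zeta$. It uses*

$$\tilde O\left(\kappa\,A^6q^{13d^4}\,\frac{(nH)^4}{\varepsilon^2}\Big(\frac{nH}{\varepsilon}\Big)^{\chi}\right)\text{ episodes},\qquad\chi=\frac{3\log(6d^2)}{\log(1/\beta)} .$$

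*Here $\tilde O$ hides a factor depending only on $d$ and powers of $\log(nHAq/(\varepsilon\zeta))$.*

The proof is in Appendix E. We always have $\chi\le3\log_2(6d^2)$, so for fixed $d$ the bound is polynomial in all other parameters. If $\eta\le(3d)^{-32}$, then $\chi\le1$.

## 5 Examples

**Approximately decodable observations.** Let the readings lie in an arbitrary finite alphabet $\mathcal Y$. A block MDP requires a decoder that never errs. We can allow a constant decoding error at every variable. This covers, for instance, readings that go missing at small, unknown, state-dependent rates.

**Lemma 6.** *Suppose that Assumption 1 holds and that each node has an unknown decoder $\varphi_v:\mathcal Y\to[q]$ with $O_v(\varphi_v^{-1}(x)\mid x)\ge1-\eta$ for all $x$, where $\eta\le(4d)^{-8}$. Then Theorem 5 holds with $|\mathcal Y|$ in place of $q$.*

**Two-sample testing.** When $A=1$, a model is a dynamic Bayesian network seen through noise. Theorem 4 then gives a test that is also computationally efficient.

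**Lemma 7.** *Fix $d$ and let $A=1$. Given samples from two unknown models, one can distinguish equality of their observed laws from total variation distance greater than $\varepsilon$, with error probability $\zeta$, in time polynomial in $n,H,q,1/\varepsilon$ and $\log(1/\zeta)$. The models may have different graphs and different sensors.*

Both lemmas are proved in Appendix F.

## 6 Conclusion

Factored MDPs of bounded degree remain learnable from polynomially many episodes under a constant rate of unknown sensor noise, even when the sensors cannot be identified. We have not optimized the threshold or the exponents. Our argument makes no claim for larger noise or for variables with unboundedly many children, since the disagreement clusters may then be large.

## A Proof of Proposition 1

Fix $\alpha$. Put $\Omega=B\cup W\cup S$, and let $\lambda$ be the law of $x_B$ under $\pi$ in the true model. This law is unchanged in the experiment, since $B$ lies in layer $h-2$.

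No action in the experiment depends on $y_\Omega$. Hence the true law of $y_\Omega$ is obtained by applying the sensors $O_u$ coordinatewise to

$$\lambda(x_B)\prod_{u\in W\cup S}T_u(x_u\mid x_{\mathrm{pa}(u)}).$$

Likewise, the candidate's law is obtained by applying the sensors $\hat O_u$ to

$$\hat T_w(z_w\mid z_{\widehat{\mathrm{pa}}(w)})\,\omega(z_{\Omega\setminus\{w\}})$$

for some distribution $\omega$. This uses $\widehat{\mathrm{pa}}(w)\subseteq\Omega$ and the fact that $\Omega$ has no node beyond layer $h$.

Define a linear map $\Phi$ on functions of $y_\Omega$ in two steps:

1. Apply $\hat O_u^{-1}$ at $u\in R$ and $O_u^{-1}$ at $u\in\Omega\setminus R$. Call the result $f(z_R,x_{\Omega\setminus R})$.
2. Return $f-U_w(x_w\mid z_{\widehat{\mathrm{pa}}(w)})\sum_{x_w}f$.

By (2), $\|\Phi\|\le\gamma^{7d^4}(1+\gamma)\le3$.

For the true law, the first step amounts to applying $M_u$ at $u\in R$ to the hidden law. Its image under $\Phi$ is therefore $\lambda(b)D_{b,\alpha}$, where $b=x_B$.

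For the candidate's law, the first step amounts to applying $M_u^{-1}$ at $u\notin R$ to its hidden law. Since $\widehat{\mathrm{pa}}(w)\subseteq R$, the result is $U_w$ times a function that does not involve $x_w$. The columns of $U_w$ sum to one, so the second step returns zero.

The two laws differ by at most $\delta$. Thus $\sum_b\lambda(b)\|D_{b,\alpha}\|\le3\delta$, and summing over $\alpha$ proves the claim. ∎

## B Proof of Proposition 2

We may assume $\hat p(y)>0$. Since $C$ is closed, $I$ contains $\widehat{\mathrm{pa}}(v)$, the set $C$ and all neighbours of $C$. The event $\mathcal E_C$ says that $z$ and $z'$ differ at every node of $C$ and agree on $I\setminus C$.

Let $u\in I$. The node $u$ and all its true children before $v$ belong to $F$. Therefore $x_u$ occurs in $J^F$ only in the factors $U_u$ and $M_u$. By (3), summing over $x_u$ turns these into $\hat T_u(z_u\mid z_{\widehat{\mathrm{pa}}(u)})$.

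Consider the nodes $u<v$ for which $\{u\}\cup\widehat{\mathrm{pa}}(u)$ meets $C$. For each of them, this set lies inside $I$. Let $\psi(z_I)$ be the product of their kernels $\hat T_u$. After $x_I$ has been summed out, these kernels and the sensors are the only factors that involve $z_C$. Summing out the remaining $x$ gives

$$J^F(z,y)=\psi(z_I)\,g(z)\prod_{u<v}\hat O_u(y_u\mid z_u),$$

where $g$ does not depend on $z_C$. By Bayes' rule,

$$\rho(z'\mid y)=\frac{\psi(z'_I)\,\hat g(z')}{\hat p(y)}\prod_{u<v}\hat O_u(y_u\mid z'_u),$$

where $\hat g$ does not depend on $z'_C$.

Exchanging $z_C$ with $z'_C$ is an involution of $\mathcal E_C$, and on $\mathcal E_C$ it exchanges $z_I$ with $z'_I$. The two displays show that it preserves $J^F(z,y)\rho(z'\mid y)$. Since $\widehat{\mathrm{pa}}(v)\subseteq I$, it negates $k(y_v\mid z)-k(y_v\mid z')$. Hence the sum defining $\Gamma_C[J^F]$ is zero. ∎

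## C Proof of Proposition 3

Let $w$ lie in layer $h$. The difference $J^F-J^{F\cup\{w\}}$ is the product in Definition 1 with $T_w-U_w$ as the transition factor at $w$. Put $Z=I\cup R\cup\widehat{\mathrm{pa}}(F)$. We perform two exact summations before taking absolute values.

First, for $u\notin Z$, the symbol $z_u$ occurs only in $M_u$ and $\hat O_u$. Summing it out gives $O_u(y_u\mid x_u)$.

Second, let $S'$ consist of the nodes of $S$ that belong to the network and are not in $F$. Note that $w\in S'$. Collect the following factors:

- $T_w-U_w$;
- $T_u$ for $u\in(W\cup S')\setminus\{w\}$;
- $M_u$ for $u\in R$.

They include every factor that involves $x_R$. Summing their product over $x_R$ gives a function $D'_{b,\alpha}$, where $b=x_B$ and $\alpha=(a_{h-2},a_{h-1})$. This function is $D_{b,\alpha}$ summed over $x_{S\setminus S'}$, so $\|D'_{b,\alpha}\|\le\|D_{b,\alpha}\|$.

Now apply the triangle inequality to all remaining sums. Bound the policy's probabilities of $a_{h-2}$ and $a_{h-1}$ by one. We then sum the variables in the following order.

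1. Sum all variables of layers after $h$ and all actions $a_j$ with $j\ge h$, in reverse order of generation.
2. Sum the variables of layers $h$ and $h-1$ other than $z_R$, $x_{W\setminus R}$ and $x_{S'}$, again in reverse order.
3. Sum $|D'_{b,\alpha}|$ over its arguments and over $\alpha$. This gives at most $e_w(x_B)$.

In the first two steps, each variable occurs only in its own kernel when its turn comes. A stochastic kernel or policy factor sums to one. A factor $|M_u|$ or $|U_u|$ sums to at most $\gamma$.

Only the layers up to $h-2$ and the actions $a_1,\dots,a_{h-3}$ remain. The set $F$ does not meet these layers, and $Z$ meets them only in $I$. So every remaining transition is a true one. The kernel of a reading is $O_u$ for $u\notin I$ and $\hat O_u|M_u|$ for $u\in I$. By (5), we may replace the latter by $\gamma Q_uO_u$. Apart from the factors $\gamma$, the remaining sum is then $\mathbb E^{\pi^I}e_w$.

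We have used at most one factor $\gamma$ for each node of $Z\setminus R$ and one for each node of $F$. Their total number is at most $|I|+(d+1)|F|$. ∎

## D Proof of Theorem 4

Let $e_*$ be the maximum in the statement, and put $\sigma=(\sqrt2\,\eta^{1/4})^L\le1$.

**Coupling.** Run the two models together. While their histories agree, use the same actions and couple the next readings maximally. The probability that both runs produce a given history is at most the smaller of its two probabilities. Hence

$$\mathrm{TV}(P^\pi_\theta,P^\pi_{\hat\theta})\le\sum_v\sum_{(y,a)}\min\{P^\pi_\theta(y,a),P^\pi_{\hat\theta}(y,a)\}\;\mathrm{TV}\big(p(y_v\mid y),\hat p(y_v\mid y)\big), \tag{6}$$

where $(y,a)$ ranges over histories before $v$. We show that each $v$ contributes at most $3\beta^L+\Lambda e_*$.

**Bad histories.** For a truncated outcome $C$, call a configuration *$C$-far* if it differs from $y$ on at least $L/2$ nodes of $C$. Under any policy, the candidate's sensors all err on a prescribed set of $j$ nodes with probability at most $\eta^j$. Its hidden configuration is therefore $C$-far with probability at most $2^L\eta^{L/2}=\sigma^2$.

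Call a history *good* if $\hat p(y)>0$ and

$$\rho(z'\text{ is $C$-far}\mid y)\le\sigma\qquad\text{for every truncated }C.$$

By Markov's inequality and a union bound, the other histories have $P^\pi_{\hat\theta}$-probability at most $K\sigma$. They contribute at most $K\sigma$ to (6).

**Decomposition.** The good histories contribute at most

$$\frac12\sum_{(y,a)\text{ good}}\pi(a\mid y)\sum_{y_v}\big|p(y,y_v)-p(y)\,\hat p(y_v\mid y)\big|. \tag{7}$$

By (3), the network on $u\le v$ satisfies

$$J^{\{v\}}(y,y_v)=\sum_zJ^\emptyset(z,y)\,k(y_v\mid z).$$

We also have $p(y)=\sum_zJ^\emptyset(z,y)$ and $\hat p(y_v\mid y)=\sum_{z'}\rho(z'\mid y)k(y_v\mid z')$. Since the sets $\mathcal E_C$ partition all pairs,

$$p(y,y_v)-p(y)\hat p(y_v\mid y)=\big[J^\emptyset-J^{\{v\}}\big](y,y_v)+\sum_C\Gamma_C[J^\emptyset](y,y_v). \tag{8}$$

By Proposition 3 with $I=F=\emptyset$ and $w=v$, the first term of (8) contributes at most $e_*/2$ to (7).

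Both $\mathcal E_C$ and $k(\cdot\mid z)$ depend on $z$ only through $z_I$. We can therefore sum out the other coordinates before taking absolute values. For any $J$, this gives

$$\frac12\sum_{y_v}\big|\Gamma_C[J](y,y_v)\big|\le\sum_{z_I}|J(z_I,y)|\;\rho\big(\{z':(z,z')\in\mathcal E_C\}\mid y\big). \tag{9}$$

**Truncated outcomes.** On $\mathcal E_C$, the two configurations differ at all $L$ nodes of $C$, so at least one of them is $C$-far. For a good history, the last factor in (9) is thus at most $\sigma+\mathbf 1[z\text{ is $C$-far}]$.

By (3),

$$|J^\emptyset(z_I,y)|\le\sum_x\prod_{u<v}T_u(x_u\mid x_{\mathrm{pa}(u)})\prod_{u\notin I}O_u(y_u\mid x_u)\prod_{u\in I}|M_u|(z_u\mid x_u)\,\hat O_u(y_u\mid z_u).$$

Each $|M_u|$ is entrywise at most $\gamma$ times a stochastic matrix. After multiplication by $\pi(a\mid y)$, the right side is therefore at most $\gamma^{|I|}$ times the law of an ordinary controlled process. In that process, for $u\in I$, the event $y_u\ne z_u$ has probability at most $\eta$ given everything generated earlier. So $z$ is $C$-far with probability at most $\sigma^2$.

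Each truncated outcome consequently contributes at most $\gamma^{|I|}(\sigma+\sigma^2)\le2(1.01)^L\sigma$. Together, the truncated outcomes and the bad histories contribute at most

$$3K(1.01)^L\sigma=3\big(2.02\sqrt2\,e\,d^2\eta^{1/4}\big)^L\le3\beta^L .$$

**Closed outcomes.** Take $F$ as in Proposition 2, so that $|F|\le(d+1)|I|\le4d^3L$. Put $F_w=\{u\in F:u>w\}$. By that proposition and telescoping,

$$\Gamma_C[J^\emptyset]=\Gamma_C[J^\emptyset-J^F]=\sum_{w\in F}\Gamma_C\big[J^{F_w}-J^{F_w\cup\{w\}}\big].$$

If $w\in F$ lies in layer $h$, then $I$ meets layer $h$ or $h-1$, so $(\pi^I,h)$ is a probe. Apply (9), bounding its last factor by one, and then Proposition 3. The term indexed by $w$ contributes at most

$$\gamma^{|I|+(d+1)|F|}e_*\le\gamma^{10d^4L}e_*\le(1.01)^Le_*.$$

All closed outcomes together contribute at most $4d^3LK(1.01)^Le_*\le4d^3L(6d^2)^Le_*$. Adding the earlier $e_*/2$ gives at most $\Lambda e_*$. Summing over $v$ proves the theorem. ∎

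## E Proof of Theorem 5

**Concentration.** The algorithm runs at most $n_*$ experiments, and each has at most $(3n+1)^{7d^4}$ windows. Each experiment is chosen before its episodes are drawn. Apply Hoeffding's inequality to every event on a window. The empirical marginal is farther than $\delta/2$ from the true one with probability at most

$$2^{q^{7d^4}}e^{-m\delta^2/8}.$$

By the choice of $m$, the true model is consistent throughout with probability at least $1-\zeta$. We work on this event. Every consistent model is then $\delta$-close to $\theta$ on all experiments run so far.

**Progress.** The set $B$ in Definition 2 depends only on the true graph, the node $w$ and the set $\widehat{\mathrm{pa}}(w)$. Hence there are at most $N\kappa q^{2d^4}$ triples $\tau=(w,\widehat{\mathrm{pa}}(w),b)$.

For such a triple, with $w$ in layer $h$, let $c(\tau)$ be the largest of $\delta$ and the true probabilities $\mathbb P^{\pi'}(x_B=b)$ over the probes $(\pi',h)$ run so far. Then $c(\tau)\in[\delta,1]$, and it never decreases. For any consistent candidate with parent set $\widehat{\mathrm{pa}}(w)$, Proposition 1 and (4) give

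$$c(\tau)\,e_w(b)\le3A^2\delta. \tag{10}$$

Suppose that a round finds $\theta_1,\theta_2$ and $\pi$. One of the two models, say $\hat\theta$, is at distance greater than $\varepsilon/2$ from $\theta$ under $\pi$. Since $3N\beta^L\le\varepsilon/4$, Theorem 4 gives a probe $(\pi',h)$ of $(\pi,\hat\theta)$ and a node $w$ of layer $h$ with

$$\mathbb E^{\pi'}e_w>\frac{\varepsilon}{4N\Lambda}=6A^2q^{2d^4}\delta .$$

If $\mathbb P^{\pi'}(x_B=b)\le2c(\tau)$ held for every $b$, then (10) would bound the left side by $6A^2q^{2d^4}\delta$. So this inequality fails for some $b$. The probe is run in this round, and the corresponding $c(\tau)$ more than doubles.

Each $c(\tau)$ can more than double fewer than $\log_2(1/\delta)$ times. The loop therefore ends because no disagreeing pair remains, before the limit $t_*$ is exhausted. Since $\theta$ is consistent, the returned model satisfies (1).

**Episode count.** The number of episodes is at most

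$$n_*m=\tilde O\big(\kappa A^6q^{13d^4}N^4\Lambda^3\varepsilon^{-2}\big).$$

Finally, $L\le1+\log_2(12N/\varepsilon)$ and $(6d^2)^{3L}\le(6d^2)^3(12N/\varepsilon)^\chi$. Thus $\Lambda^3=\tilde O((N/\varepsilon)^\chi)$. ∎

## F Proofs of Lemmas 6 and 7

**Lemma 6.** We build an equivalent model with hidden states $s_v\in\mathcal Y$. To generate $s_v$, decode its parents and draw $x_v$ from the original kernel. Then draw $s_v$ from $O_v(\cdot\mid x_v)$ conditioned on $\varphi_v^{-1}(x_v)$, so that $x_v=\varphi_v(s_v)$.

The new sensor reports $s_v$ with probability $O_v(\varphi_v^{-1}(x_v)\mid x_v)\ge1-\eta$. Otherwise it draws a fresh symbol from $O_v(\cdot\mid x_v)$ conditioned on the complement of $\varphi_v^{-1}(x_v)$.

Given $x_v$, the reading has law $O_v(\cdot\mid x_v)$, and later transitions depend on $s_v$ only through $x_v$. Every policy therefore has its original trajectory law. The new model has the same graph and satisfies Assumption 2, so Theorem 5 applies to it. ∎

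**Lemma 7.** Take $L$ as in Section 4.2 and put $\delta=\varepsilon/(6N\Lambda)$. Estimate every window marginal of both models to accuracy $\delta/4$. Declare equality exactly when all corresponding estimates differ by at most $\delta/2$.

If the laws are equal and the estimates are accurate, the test declares equality. Conversely, if it declares equality on accurate estimates, all window marginals differ by at most $\delta$. Proposition 1 and Theorem 4 then bound the total variation distance by $\varepsilon/4+3N\Lambda\delta<\varepsilon$.

There are at most $H(3n+1)^{7d^4}$ windows. By the concentration bound in Appendix E, $\tilde O(q^{7d^4}\delta^{-2})$ samples suffice. The running time is therefore polynomial for fixed $d$. ∎
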